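# Profitable Bandits: The Exact Price of Pairwise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the profitable bandit problem of Achab, Clémençon and Garivier, accepting a category means serving a random number of clients, and this number is assumed to be pairwise independent of the rewards. The known regret upper bounds exceed the Lai–Robbins bound by the ratio $\bar c/m$ of the mean to the minimum number of clients. We show that no smaller function of $m$ and $\bar c$ can replace this ratio, in any one-dimensional exponential family, even if the number of clients is independent of any $k$ rewards. More precisely, let $d$ be the divergence from a non-profitable category to its threshold, and let $\Lambda=\log(1/(\bar cd))$. As $\Lambda\to\infty$, the best possible factor is equivalent to $\bar c/(m+\eta_k(\bar c-m))$, where $\eta_1=1/(2\Lambda)$ and $\eta_k=\lfloor k/2\rfloor(\log\Lambda)/\Lambda$ for $k\ge2$. A policy based on tempered likelihood ratios attains this factor without knowing the arrival law. By contrast, kl-UCB, Bayes-UCB and Thompson Sampling can have polynomial regret.

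## 1 Introduction

### 1.1 Motivation

A lender who opens credit to a category of applicants does not control how many will come. Demand may be linked to the applicants' prospects, even when it reveals nothing about any single applicant. The profitable bandit model [1] allows for this: rewards are mutually independent, but the numbers of clients are only *pairwise* independent of them.

Let $N(T)$ be the number of clients of a non-profitable category served in $T$ rounds. In [1], it is shown that $\mathbb E N(T)/\log T$ is asymptotically at least $1/d$, and three algorithms are given the upper bound
$$\limsup_{T\to\infty}\frac{\mathbb E N(T)}{\log T}\le\frac{\bar c}{m}\cdot\frac1d. \tag{1}$$
Here $m$ and $\bar c$ are the minimum and mean numbers of clients per round, written $c_a^-$ and $\tilde c_a^+$ in [1].

The factor $\bar c/m$ looks like an artefact of the proof, and under full independence a short argument removes it (Appendix A.4). We show that under the stated hypothesis it is a real cost, and we determine how far it can be lowered.

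### 1.2 Model

Rewards follow a law $\nu_\mu$ of mean $\mu$ in a known one-dimensional exponential family. Serving a client costs $\tau$, which lies in the open interval of possible means. The category is *profitable* if $\mu>\tau$.

**Definition 1.** A *problem of order $k$* is a law of $(C,X_1,X_2,\dots)$ such that:

- the $X_i$ are i.i.d. with law $\nu_\mu$;
- $C$ is a bounded positive integer;
- $C$ is independent of $(X_i)_{i\in I}$ whenever $|I|\le k$.

Let $\mathcal M_k$ be the set of these problems. Let $\mathcal M_k(\mu,m,\bar c)$ be the subset with mean reward $\mu$, $C\ge m$ and $\mathbb EC=\bar c$, where $m\ge1$ is an integer and $\bar c\ge m$. In $\mathcal M_\infty$, $C$ is independent of the whole sequence.

Rounds are i.i.d. copies of $(C,X_1,X_2,\dots)$. Before round $t$, the learner chooses $A_t\in\{0,1\}$ from past observations and independent randomness. If $A_t=1$, she observes $(C,X_1,\dots,X_C)$ for that round and earns $\sum_{i\le C}(X_i-\tau)$. Every problem of order $k\ge1$ satisfies the hypotheses of [1], which we cite in its arXiv version of May 2018.

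Put $M(T)=\sum_{t\le T}A_t$ and $N(T)=\sum_{t\le T}A_tC_t$, so that $\mathbb EN(T)=\bar c\,\mathbb EM(T)$. Order one implies that an accepted round earns $\bar c(\mu-\tau)$ on average. The regret therefore has its usual form:
$$R_T=\begin{cases}(\tau-\mu)\,\mathbb EN(T)&\text{if }\mu\le\tau,\\ (\mu-\tau)\,(\bar cT-\mathbb EN(T))&\text{if }\mu>\tau.\end{cases}$$

We treat one category. With several independent categories the bounds add up: our policy runs separately on each, and in the lower bound the other categories act as independent randomness.

Write $d(x,y)=\mathrm{KL}(\nu_x,\nu_y)$. For $\mu<\tau$, put $d=d(\mu,\tau)$ and $\Lambda=\log(1/(\bar cd))$. For $\Lambda>1$, put
$$\eta_k=\eta_k(\Lambda)=\begin{cases}1/(2\Lambda)&\text{if }k=1,\\ \lfloor k/2\rfloor(\log\Lambda)/\Lambda&\text{if }k\ge2,\end{cases}\qquad c_k^*=m+\eta_k(\bar c-m).$$
Our main result says that, in the worst case, a round is worth $c_k^*$ observations. Each guaranteed client counts for one, and each further client counts for $\eta_k$.

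### 1.3 Applicative example

Consider Bernoulli repayments and one regular applicant per round. A second applicant sometimes joins, but only when the two would have the same outcome. Precisely, for $p\le\min(\mu,1-\mu)$, let $C\in\{1,2\}$ and
$$\mathbb P(C=2\mid X_1,X_2,\dots)=p\,\mathbb I\{X_2=X_1\}/\nu_\mu(\{X_1\}).$$
Given any one reward, this event has probability $p$, so the problem has order one. For $\mu=p=1/2$ it is Bernstein's classical example of pairwise independence.

The second applicant costs money and brings no information. One round distinguishes $\mu$ from $\mu'$ with divergence exactly $d(\mu,\mu')$.

Suppose that $p<\min(\tau,1-\tau)$ and $p\le\mu<\tau$. Lemma 4 below, with $\mu'\downarrow\tau$, gives $\liminf \mathbb EN(T)/\log T\ge(1+p)/d$ for every strategy with subpolynomial regret on $\mathcal M_1$. This is exactly the constant in (1). Larger ratios, other families and higher orders need a different construction.

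### 1.4 State of the art

The bounds of Lai and Robbins [11] and of Burnetas and Katehakis [4] can be applied with a whole round as one observation. So can the general results on sequential testing in [2, 5]. They express optimal rates as optimisation problems over the alternatives. Our contribution is to solve the worst case of that problem for $\mathcal M_k$. To our knowledge, no lower bound above $1/d$ was known for profitable bandits.

Sequential tests with random group sizes are studied in [12], under full independence. Dependence between group size and outcomes is known in biostatistics as informative cluster size [10]. Fan and Glynn [6] show that optimised bandit algorithms can have polynomial regret under slight misspecification, and Section 5 uses their mechanism.

We borrow several tools:

- Polynomial majorants, and the exponent $\lfloor k/2\rfloor$, are familiar from $k$-wise independence [3].
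- Repairing approximate independence by duality and hypercontractivity is in the spirit of [14].
- Bounded products with imaginary coefficients go back to Salem and Zygmund [16].
- Our policy combines the method of mixtures [15], e-variables [8] and tempered likelihoods [9].

Section 2 states the lower bound and Section 3 collects preliminaries. Section 4 gives a matching policy, and Section 5 examines the algorithms of [1]. Section 6 combines the bounds. The proofs are in the Appendix.

## 2 Lower Bound

**Definition 2.** A strategy is *uniformly efficient* on a set of problems if $R_T=o(T^\alpha)$ for each of them and every $\alpha>0$.

For problems $P$ and $Q$, let $J(P,Q)$ be the Kullback–Leibler divergence between the corresponding laws of $(C,X_1,\dots,X_C)$.

**Theorem 3.** Fix the family, $\tau$, $k\ge1$ and $\epsilon>0$. There is $\Lambda_0$ such that the following holds for all $\mu<\tau$, $m$ and $\bar c$ with $\Lambda\ge\Lambda_0$. There exist $P\in\mathcal M_k(\mu,m,\bar c)$ and a profitable $Q\in\mathcal M_k$, with the same law of $C$ and with $C\le m+\Lambda/d$, such that
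$$J(P,Q)\le(1+\epsilon)\,c_k^*\,d.$$
Every strategy that is uniformly efficient on $\{P,Q\}$ satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E_PN(T)}{\log T}\ge\frac{\bar c}{(1+\epsilon)\,c_k^*\,d}.$$
For $k\ge2$, one can take $P\in\mathcal M_\infty$.

Thus knowing the arrival law does not help. For $k\ge2$, the price is paid even when arrivals are in fact fully independent, because the learner must still rule out $Q$.

The construction puts all clients beyond the first $m$ into rare surges, of probability at most $e^{-\Lambda}$. Conditioning on so rare an event can multiply the density of the rewards by as much as $e^\Lambda$. We use this freedom to make surges look alike under $P$ and $Q$, while preserving all $k$-dimensional marginals.

## 3 Preliminaries

Unless a limit in $T$ or another limit is specified, the symbols $o$, $O$ and $\sim$ refer to $\Lambda\to\infty$, uniformly in $(\mu,m,\bar c)$. Constants may depend on the family, $\tau$, $k$, $\epsilon$ and a fixed moment order. Since $d\le e^{-\Lambda}$, this limit forces $\mu\to\tau$.

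### 3.1 One-dimensional exponential family

The law $\nu_\mu$ has density $\exp(\theta_\mu x-F(\theta_\mu))$ with respect to a non-degenerate measure, and $\theta_\mu$ ranges over an open interval $\Theta$. Put $\sigma^2=F''(\theta_\tau)$ and $\psi(\lambda)=\log\mathbb E_{\nu_\tau}e^{\lambda(\tau-X)}$. Then $\psi(\lambda)\sim\sigma^2\lambda^2/2$ as $\lambda\to0$. For $\mu<\tau$,
$$d=\max_{\lambda>0}\{\lambda(\tau-\mu)-\psi(\lambda)\}. \tag{2}$$
The maximum is attained at $\lambda_\mu=\theta_\tau-\theta_\mu$. As $\mu\to\tau$, we have $\psi(\lambda_\mu)\sim d\sim(\tau-\mu)^2/(2\sigma^2)$.

Let $f$ be the density of $\nu_\mu$ with respect to $\nu_{\mu'}$. As $\mu,\mu'\to\tau$, Taylor's formula and $|e^x-1|\le|x|e^{|x|}$ give, under $\nu_{\mu'}$ and for each fixed $q$,
$$\|f-1\|_2^2\sim2d(\mu,\mu'),\qquad\|f-1\|_q^2=O(d(\mu,\mu')). \tag{3}$$

The family is stochastically increasing. We also use the randomised quantile transform: with an independent uniform variable to split atoms, any $X\sim\nu$ can be written as the quantile of $\nu$ at a uniform variable $U$.

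### 3.2 Two known inequalities

**Lemma 4** (change of measure [7]). For all problems $P,Q$ and every strategy,
$$J(P,Q)\,\mathbb E_PM(T)\ge\Big(1-\frac{\mathbb E_PM(T)}T\Big)\log\frac T{T-\mathbb E_QM(T)}-\log2.$$

Indeed, the left side is the divergence between the two laws of the history. Apply data processing to $M(T)/T$, and use $\mathrm{kl}(x,y)\ge(1-x)\log\frac1{1-y}-\log2$ for the Bernoulli divergence.

A function has *degree at most $k$* if it is a sum of functions of at most $k$ coordinates each.

**Lemma 5** (hypercontractivity [13, Theorem 10.21]). Let $\pi$ be a law on a finite set, with all atoms at least $a$. If $f$ has degree at most $k$ and $q>2$, then $\|f\|_q\le(q/a)^{k/2}\|f\|_2$ under $\pi^n$.

For $q\ge4$, combining this with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_q^{2/3}$ gives
$$\|f\|_q\le(q/a)^{3k/2}\|f\|_1. \tag{4}$$

Finally, $A_t$ is independent of round $t$. The law of the decisions is therefore unchanged if successive accepted rounds are read from a fixed i.i.d. sequence of rounds. We use this representation freely.

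## 4 The Tempered-4P Algorithm

### 4.1 Analysis

For $\lambda>0$ with $\theta_\tau-\lambda\in\Theta$, define the log-likelihood ratios within a round by
$$\ell_n=\sum_{i\le n}\big[\lambda(\tau-X_i)-\psi(\lambda)\big].$$
For an integer $b\ge0$ and $\eta\in[0,1)$, define a score and its normaliser:
$$W=e^{\ell_b+\eta\ell_C}\,\mathbb I\{C\ge b\},\qquad Z(\lambda,b,\eta)=\sup\{\mathbb E_QW:\ Q\in\mathcal M_k\text{ has mean reward }\tau\}.$$
The score gives full weight to the first $b$ clients and a further weight $\eta$ to every client.

Enumerate as $j=1,2,\dots$ the triples $(\lambda,b,\eta)$ with $\lambda,\eta$ rational and $Z$ finite. Let $W_{j,s}$ be the $j$-th score in round $s$.

> **Algorithm Tempered-4P.** Before round $t$, compute the index
> $$u(t)=\sum_{j\ge1}\frac1{j(j+1)}\prod_{s<t:\ A_s=1}\frac{W_{j,s}}{Z_j}.$$
> Accept if and only if $u(t)<(t+2)\log^2(t+2)$.

The policy depends only on the family, $\tau$ and $k$.

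**Theorem 6.** On every problem in $\mathcal M_k(\mu,m,\bar c)$, Tempered-4P has the following properties.

(i) If $\mu<\tau$, then $\limsup_{T\to\infty}\mathbb EN(T)/\log T\le\bar c/D$ for each of these values of $D$:

- (a) $D=md$;
- (b) $D=\bar cd-1-\log(\bar cd)$, provided $\bar cd>1$;
- (c) $D=c_k^*d/(1+\epsilon)$, provided $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on the family, $\tau$, $k$ and $\epsilon>0$.

(ii) If $\mu>\tau$, then $\bar cT-\mathbb EN(T)\le2\bar c$ for all $T$.

In particular, the policy is uniformly efficient on $\mathcal M_k$ and satisfies (1).

### 4.2 Sketch of proof

On a profitable category the index is a supermartingale, which gives (ii). On a non-profitable category, $\log W$ has mean $(m+\eta\bar c)d$ when $\lambda=\lambda_\mu$ and $b=m$. The question is how large $\eta$ can be while the normaliser stays negligible.

**Lemma 7.** Fix $\epsilon\in(0,1/2)$. If $\lambda\sim\lambda_\mu$ and $\eta\sim\eta_k/(1+2\epsilon)$, then
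$$Z(\lambda,m,\eta)\le1+o\big((m+\eta\bar c)d\big).$$

To prove it, we bound the score for each possible batch size using a polynomial of degree at most $k$ in the rewards. Conditioning on $C$ does not change the mean of such a polynomial. The remaining error is bounded for all batch sizes at once.

## 5 The kl-UCB-4P, Bayes-UCB-4P and TS-4P Algorithms

### 5.1 Analysis

The algorithms of [1] pool all $N$ observations, whose mean is $\hat\mu$. After round $t$:

- kl-UCB-4P accepts if $\hat\mu\ge\tau$ or $Nd(\hat\mu,\tau)\le\log t+c\log\log t$.
- Bayes-UCB-4P accepts if the posterior probability of $\{\mu\ge\tau\}$ is at least $1/(t\log^ct)$.
- TS-4P accepts with that posterior probability.

**Theorem 8.** Fix any $c\ge0$.

(i) Take the example of Section 1.3 with $\mu=p=1/2$ and $\tau=0.45$. Then $R_T\ge T^{1/5}$ for all large $T$ under kl-UCB-4P. The same holds under Bayes-UCB-4P and TS-4P, run with the exact posterior of any Beta prior.

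(ii) For every family, $\tau$, $k$ and $\epsilon>0$, there is a profitable problem in $\mathcal M_k$ on which kl-UCB-4P has $R_T\ge T^{1-\epsilon}$ for all large $T$.

The guarantees stated in [1] for profitable categories therefore need more than pairwise independence. Their proofs treat the pooled observations as an i.i.d. sequence. That step is valid on $\mathcal M_\infty$, but can fail on $\mathcal M_k$ for every finite $k$.

### 5.2 Sketch of proof

In (i), the algorithms count duplicated defaults as fresh evidence. In (ii), kl-UCB-4P explores the problem $P$ of Theorem 3 much less than the lower bound requires, so Lemma 4 forces a large regret on $Q$.

## 6 Asymptotic Optimality

The best factor that can replace $\bar c/m$ in (1) is
$$\Gamma_k=d\cdot\inf\ \sup_{P\in\mathcal M_k(\mu,m,\bar c)}\ \limsup_{T\to\infty}\frac{\mathbb E_PN(T)}{\log T},$$
where the infimum is over strategies that are uniformly efficient on $\mathcal M_k$.

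**Corollary 9.** Fix the family, $\tau$ and $k$. Then $1\le\Gamma_k\le\bar c/m$, and $\Gamma_k\to1$ as $\bar cd\to\infty$. Moreover:

(i) As $\bar cd\to0$, uniformly in $(\mu,m,\bar c)$,
$$\Gamma_k\sim\frac{\bar c}{m+\eta_k(\bar c-m)}.$$

(ii) For fixed $m$ and $\bar c$, $\Gamma_k\to\bar c/m$ as $\mu\uparrow\tau$.

(iii) As $\mu\uparrow\tau$, $\ \sup_{m,\bar c}\Gamma_k\sim1/\eta_k(\log(1/d))$.

Part (ii) says that the factor in (1) is the best possible function of $m$ and $\bar c$.

Part (iii) gives the worst case over all arrival laws. For a small gap $\Delta=\tau-\mu$, the optimal coefficient of $\log T$ in the regret is equivalent to $2\sigma^2/\Delta$ under full independence. Under pairwise independence it is equivalent to $8\sigma^2\log(1/\Delta)/\Delta$.

## 7 Conclusion

No finite order of independence removes the factor $\bar c/m$ from the regret of profitable bandits. Attaining (1) requires discounting the clients whose presence is uncertain, and their worst-case value is $\eta_k$ observations each.

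The result has three limits. The formula is a worst case over problems with given $(\mu,m,\bar c)$, and its hard instances have surges of size of order $\Lambda/d$. The upper bound assumes i.i.d. rounds. Finally, Tempered-4P shows what is attainable, and we do not claim that it is computationally efficient.

## A Appendix

### A.1 Proof of Theorem 3

The bound on $\mathbb E_PN(T)$ follows from the bound on $J(P,Q)$ and Lemma 4. Fix $\epsilon\in(0,1/2)$. We construct $P$ and $Q$ with
$$J(P,Q)\le\Big(\frac{1+\epsilon}{(1-\epsilon)^2}+o(1)\Big)c_k^*d,$$
which suffices because $\epsilon$ is arbitrary. Choose $\mu'>\tau$ with $d(\mu,\mu')\le(1+1/\Lambda)d$. Then $\mu'\to\tau$.

**Step 1: a finite alphabet.** Apply the quantile transform of $\nu_{\mu'}$ to each reward. The resulting variable $U$ determines the reward. It is uniform under $\nu_{\mu'}$, and has a nonincreasing density $g$ under $\nu_\mu$. By (3), $\|g-1\|_2^2\sim2d$ and $\|g-1\|_q^2=O(d)$.

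Cut $[0,1]$ into $S=\lceil\Lambda^4\rceil$ equal cells. Let $1+\phi(w)$ be the average of $g$ on cell $w$, and let $\bar g$ be the corresponding step function. Let $\pi_0$ be the uniform law on cells, and put $\pi_a=(1+a\phi)\pi_0$. The cell of $U$ has law $\pi_0$ under $\nu_{\mu'}$ and law $\pi_1$ under $\nu_\mu$.

By Cauchy–Schwarz, the two end cells contribute at most $(2/S)^{1/2}\|g-1\|_4^2$ to $\int(g-\bar g)^2$. On the other cells, monotonicity gives $|g-1|\le S^{1/4}\|g-1\|_4$. The oscillations of $g$ on those cells sum to at most twice this bound, so those cells contribute at most $4S^{-1/2}\|g-1\|_4^2$. Hence $\int(g-\bar g)^2=O(d/\Lambda^2)$.

Jensen's inequality also gives $\|\phi\|_\infty\le S^{1/q}\|g-1\|_q$ for every fixed $q$. Therefore
$$\|\phi\|_\infty^2=d\Lambda^{o(1)}\to0,\qquad\mathbb E_{\pi_0}\phi^2\sim2d,\qquad\int g\log\frac g{\bar g}\le\int\frac{(g-\bar g)^2}{\bar g}=O(d/\Lambda^2). \tag{5}$$
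In particular, $\pi_a$ is a probability law for each fixed $a$ and large $\Lambda$.

**Step 2: from surge laws to problems.** Call a law on $\{1,\dots,S\}^n$ a *$k$-copy* of $\pi^n$ if the two agree on every set of at most $k$ coordinates. Suppose that $n\ge1/d$ and that, for $j=0,1$,
$$\rho_j\text{ is a $k$-copy of }\pi_j^n,\qquad\rho_j\le e^\Lambda\pi_j^n. \tag{6}$$
Put $p=(\bar c-m)/n$, so that $p\le e^{-\Lambda}$.

To define $P$, draw i.i.d. rewards from $\nu_\mu$, together with their variables $U$. Let $\mathbf w$ be the vector of cells of clients $m+1,\dots,m+n$. Set $C=m+n$ with conditional probability $p\rho_1(\mathbf w)/\pi_1^n(\mathbf w)\le1$, and $C=m$ otherwise.

Given any $k$ rewards and their cells, the probability of a surge is $p$, by (6). Hence $P\in\mathcal M_k(\mu,m,\bar c)$. Define $Q$ in the same way from $\nu_{\mu'}$, $\rho_0$ and $\pi_0$.

In both problems the first $m$ rewards are independent of $C$ and of the later rewards. Given a surge, the log-likelihood ratio of the other $n$ variables $U_i$ is
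$$\log\frac{\rho_1(\mathbf w)}{\rho_0(\mathbf w)}+\sum_i\log\frac{g(U_i)}{\bar g(U_i)},$$
and each $U_i$ still has density $g$ under $P$. The chain rule, data processing and (5) give
$$J(P,Q)\le m\,d(\mu,\mu')+(\bar c-m)\Big[\frac{\mathrm{KL}(\rho_1,\rho_0)}n+O(d/\Lambda^2)\Big]. \tag{7}$$

**Step 3: two close $k$-copies.** We first build $k$-copies $\alpha_j$ of $\pi_j^n$, ignoring the domination in (6).

*Case $k=1$.* Put $t=1/\epsilon$ and $n=\lfloor(1-\epsilon)\Lambda/((t+1)^2d)\rfloor$. Define
$$\alpha_0=\tfrac12\pi_t^n+\tfrac12\pi_{-t}^n,\qquad\alpha_1=\tfrac{1+\epsilon}2\pi_t^n+\tfrac{1-\epsilon}2\pi_{-t}^n.$$
Their one-dimensional marginals are $\pi_0$ and $\pi_1$. Moreover, by data processing for the second inequality,
$$1-\epsilon\le\frac{\alpha_1}{\alpha_0}\le1+\epsilon,\qquad\mathrm{KL}(\alpha_1,\alpha_0)\le\mathrm{kl}\big(\tfrac{1+\epsilon}2,\tfrac12\big)\le\frac{\epsilon^2}{2(1-\epsilon^2)}. \tag{8}$$

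*Case $k\ge2$.* Put $r=\lfloor k/2\rfloor$, $n=\lfloor(1-\epsilon)\Lambda/d\rfloor$ and $\alpha_1=\pi_1^n$. For real $s$, define
$$\Psi_s(\mathbf w)=\tfrac12\prod_i\big(1+\sqrt s\,\phi(w_i)\big)+\tfrac12\prod_i\big(1-\sqrt s\,\phi(w_i)\big)=\sum_{|I|\text{ even}}s^{|I|/2}\prod_{i\in I}\phi(w_i).$$
This is real even when $s<0$. Under $\pi_0^n$, its conditional mean given at most $k$ coordinates is a polynomial in $s$ of degree at most $r$.

Let $V=n\|\phi\|_\infty^2=\Lambda^{1+o(1)}$, and take the nodes $s_l=-l/V$ for $l=0,\dots,r$. Their square roots are imaginary, so
$$|\Psi_{s_l}|\le\prod_i\big(1+l\phi(w_i)^2/V\big)^{1/2}\le e^{l/2}.$$
The Lagrange coefficients for extrapolating from these nodes to $s=1$ are $a_l=\prod_{l'\ne l}(V+l')/(l'-l)=O(V^r)$. Thus $h=\sum_la_l\Psi_{s_l}$ has the same conditional means as $\Psi_1$, given any set of at most $k$ coordinates. It also satisfies
$$|h|\le\omega:=1+\sum_l|a_l|e^{l/2}=\Lambda^{r+o(1)}.$$

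It follows that $\alpha_0=\big(1+(\Psi_1-h)/\omega\big)\pi_0^n$ is nonnegative and is a $k$-copy of $\pi_0^n$. Since $\Psi_1\pi_0^n=(\pi_1^n+\pi_{-1}^n)/2$,
$$\frac{\alpha_1}{2\omega}\le\alpha_0\le2\pi_0^n+\pi_1^n+\pi_{-1}^n. \tag{9}$$

In both cases, $1/d\le n\le\Lambda/d$ for large $\Lambda$.

**Step 4: enforcing domination.** Fix $j\in\{0,1\}$, put $G=\alpha_j/\pi_j^n$, and take expectations under $\pi_j^n$. In both cases, $G$ is at most a sum of four ratios $\pi_a^n/\pi_j^n$, where $a$ is bounded and $(a-j)^2nd\le(1-\epsilon)\Lambda$. By (5) and Taylor's formula,
$$\mathbb E(\pi_a/\pi_j)^{1+\epsilon}=1+(1+o(1))\,\epsilon(1+\epsilon)(a-j)^2d.$$
Hence $\mathbb EG^{1+\epsilon}\le\exp((\epsilon-\epsilon^3+o(1))\Lambda)$. With $H=e^\Lambda/2$ and $\delta=\epsilon^3/2$, we obtain
$$\mathbb E\big[G^{1+\delta}\mathbb I\{G>H\}\big]\le H^{\delta-\epsilon}\,\mathbb EG^{1+\epsilon}\le e^{-(\delta-o(1))\Lambda}. \tag{10}$$

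Put $\kappa=e^{-\sqrt\Lambda}$. The atoms of $\pi_j$ are at least $1/(2S)$, so the constant in (4) for $q=1+1/\delta$ is $\Lambda^{O(1)}$. By Hölder's inequality and (10), for large $\Lambda$ and all $f$ of degree at most $k$,
$$\big|\mathbb E[(G-H)_+f]\big|\le\kappa\|f\|_1.$$
The Hahn–Banach theorem gives a function $\chi$ with $|\chi|\le\kappa$ and $\mathbb E[\chi f]=\mathbb E[(G-H)_+f]$ for all such $f$. Define
$$\rho_j=\frac{\min(G,H)+\chi+2\kappa}{1+2\kappa}\,\pi_j^n.$$
For $f$ of degree at most $k$, we have $\mathbb E[(\min(G,H)+\chi)f]=\mathbb E[Gf]=\mathbb Ef$. So $\rho_j$ satisfies (6). In addition,
$$\frac\kappa3\pi_j^n\le\rho_j\le\alpha_j+3\kappa\pi_j^n,\qquad\rho_j\ge\frac{\alpha_j}{1+2\kappa}\ \text{ on }\{G\le H\},\qquad\alpha_j(G>H)\le\kappa. \tag{11}$$

When $k\ge2$ and $j=1$, we have $G=1$ and take $\chi=0$. Then $\rho_1=\pi_1^n$, so $P\in\mathcal M_\infty$.

**Step 5: the divergence after correction.** Let
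$$\mathcal N=\{\alpha_0>H\pi_0^n\}\cup\{\alpha_1<\sqrt\kappa\,\pi_1^n\}.$$
By (8) or (9), $\alpha_1\le\Lambda^{O(1)}\alpha_0$. So (11) gives $\rho_1(\mathcal N)=O(\sqrt\kappa)$. Also,
$$\sum_{\mathbf w}\frac{\rho_1^2}{\rho_0}\le\frac{3e^{2\Lambda}}\kappa\big(1+\mathbb E_{\pi_0}\phi^2\big)^n=e^{O(\Lambda)}.$$
By Jensen's inequality, the contribution of $\mathcal N$ to $\mathrm{KL}(\rho_1,\rho_0)$ is at most
$$\rho_1(\mathcal N)\log\big(e^{O(\Lambda)}/\rho_1(\mathcal N)\big)=o(1).$$
Outside $\mathcal N$, (11) gives $\log(\rho_1/\rho_0)\le\log(\alpha_1/\alpha_0)+O(\sqrt\kappa)$.

For $k\ge2$, (9) now yields
$$\mathrm{KL}(\rho_1,\rho_0)\le\log(2\omega)+o(1)=\frac{1+o(1)}{1-\epsilon}\,\eta_k\,nd.$$
For $k=1$, the function $\log(\alpha_1/\alpha_0)$ is bounded, and $\rho_1$ is within $3\kappa$ of $\alpha_1$ in total variation. So (8) yields
$$\mathrm{KL}(\rho_1,\rho_0)\le\frac{\epsilon^2}{2(1-\epsilon^2)}+o(1)=\Big(\frac{1+\epsilon}{(1-\epsilon)^2}+o(1)\Big)\eta_1\,nd.$$
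Since $\Lambda^{-2}=o(\eta_k)$, inserting these bounds in (7) completes the proof. ∎

### A.2 Proof of Lemma 7

Work under any problem of order $k$ with mean reward $\tau$. Put
$$v=\psi(\lambda)\sim d,\qquad\gamma=(m+\eta\bar c)v,\qquad Y_n=\ell_n+nv,\qquad L=e^{\ell_m},\qquad B_n=e^{\eta\ell_n}.$$
Then $Y_n$ is a centred random walk and $\mathbb EL=1$. Also $\eta=\Lambda^{-1+o(1)}$, and $e^{-\Lambda}\Lambda^{-1+o(1)}\le\gamma=O(e^{-\Lambda})$.

We will find polynomials $\Pi_n$ of degree at most $k$ with $\mathbb E\Pi_n(Y_n)\le0$, and a function $\xi\ge0$ of the rewards with $\mathbb E\xi=o(\gamma)$, such that
$$LB_n\le L+\Pi_n(Y_n)+\xi\qquad\text{for all }n\ge m. \tag{12}$$
This suffices. Indeed, $\Pi_n(Y_n)$ is a sum of functions of at most $k$ rewards, so
$$\mathbb E[\Pi_n(Y_n)\mathbb I\{C=n\}]=\mathbb P(C=n)\,\mathbb E\Pi_n(Y_n)\le0.$$
Multiplying (12) by $\mathbb I\{C=n\}$ and summing gives $\mathbb EW\le1+\mathbb E\xi$, whatever the problem.

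**Moments.** Let $B^*=\sup_{n\ge0}B_n\ge1$. For each fixed $q\ge2$,
$$\Big\|\max_{i\le n}|Y_i|\Big\|_q=O(\sqrt{nv}),\qquad\|B^*\|_q+\|L\|_q=O(1),\qquad\|L-1\|_q=O(\sqrt\gamma). \tag{13}$$
The first bound follows from the Doob and Marcinkiewicz–Zygmund inequalities. The second follows from Ville's inequality $\mathbb P(B^*>x)\le x^{-1/\eta}$ and from $\mathbb EL^q=e^{m(\psi(q\lambda)-qv)}=e^{O(mv)}$. The third follows from $|L-1|\le|\ell_m|(1+L)$.

**A good event.** Put
$$n_0=\gamma\eta^{-3/2}/v,\qquad n_1=10\Lambda/v,\qquad y_n=2\sqrt{(1+\epsilon)\Lambda nv}.$$
Note that $n_0\ge\eta^{-3/2}$ and $n_0v\to0$. Let $\mathcal G$ be the event on which:

1. $|L-1|\le1/2$;
2. $\ell_n\le0$ for all $n>n_1$;
3. $|Y_n|\le y_n$ for all $n_0<n\le n_1$.

The first condition fails with probability $O(\gamma^2)$, by (13).

The process $e^{\ell_n/2}$ is a supermartingale with mean $e^{-(1/4+o(1))nv}$. By Ville's inequality started at time $\lceil n_1\rceil$, the second condition fails with probability at most $e^{-2\Lambda}$.

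For the third condition, cover $(n_0,n_1]$ by $O(\Lambda)$ intervals $(x,x']$, with $x\ge n_0$ and $x'=(1+\epsilon/4)x$. On each, take $s=y_x/(2x'v)$. Then $s\lambda=O(\sqrt{\Lambda/n_0})=o(1)$, so $\psi(\pm s\lambda)\sim s^2v$. Doob's inequality for $e^{\pm sY_n}$ gives
$$\mathbb P\Big(\max_{n\le x'}|Y_n|>y_x\Big)\le2\exp\Big(-(1-o(1))\frac{1+\epsilon}{1+\epsilon/4}\Lambda\Big).$$
Altogether, $\mathbb P(\mathcal G^c)\le e^{-(1+\epsilon/2)\Lambda}$ for large $\Lambda$.

**Small batches: $n\le n_0$.** Take $\Pi_n(Y_n)=\eta Y_n$, and let $\ell^*=\max_{n\le n_0}|\ell_n|$. We use the identity
$$LB_n=L+(B_n-1)+(L-1)(B_n-1). \tag{14}$$
With Taylor's formula and $\ell_n\le Y_n$, it gives (12) with the error
$$\xi_1=B^*\big((\eta\ell^*)^2+\eta\ell^*|L-1|\big).$$
By (13) and Hölder's inequality,
$$\mathbb E\xi_1=O\big(\eta^2n_0v+\eta\sqrt{n_0v\gamma}\big)=O(\gamma\eta^{1/4}).$$

**Large batches: $n>n_1$.** Take $\Pi_n=0$. On $\mathcal G$, we have $LB_n\le L$.

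**Intermediate batches: $n_0<n\le n_1$.** Put $y=\eta Y_n$ and $z=\eta nv$. Then $B_n=e^{y-z}$ and $\gamma\eta^{-1/2}\le z\le10\eta\Lambda$. We establish (12) on $\mathcal G$.

*Case $k=1$.* For large $\Lambda$ we have $z\le5$. On $\mathcal G$, $|y|\le a:=\eta y_n$, where
$$a^2/2=2(1+\epsilon)\eta\Lambda z\le(1-\epsilon/3)z.$$
Convexity gives $e^y\le\cosh a+y(\sinh a)/a$. Both $\cosh a$ and $(\sinh a)/a$ are at most $e^{a^2/2}$. Hence
$$B_n\le e^{-\epsilon z/3}+\Pi_n(Y_n),\qquad\text{where }\ \Pi_n(Y_n)=e^{-z}\frac{\sinh a}a\,y.$$
This polynomial is linear, with mean zero and slope in $[0,\eta]$.

Since $z\le5$ and $|y|\le\sqrt{2z}$, there is a constant $K$ such that $e^{-\epsilon z/3}\le1-z/K$ and $|B_n-1|\le K\sqrt z$. By (14),
$$LB_n\le L+\Pi_n(Y_n)+\big(K|L-1|\sqrt z-z/K\big).$$
The bracket is positive only if $\sqrt z<K^2|L-1|$. It is therefore at most $K^7|L-1|^4/z$, and hence at most
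$$\xi_2=K^7|L-1|^4\eta^{1/2}/\gamma.$$
By (13), $\mathbb E\xi_2=O(\gamma\eta^{1/2})$.

*Case $k\ge2$.* Put $r=\lfloor k/2\rfloor$, and note that $z=O(\log\Lambda)$. On $\mathcal G$, we have $\ell_n\le y_n-nv\le(1+\epsilon)\Lambda$. So for large $\Lambda$,
$$B_n\le\beta:=\Lambda^{(1-\epsilon/3)r}.$$
Use this bound when $y>1$, and $e^y\le1+y+y^2$ when $y\le1$. In either case,
$$B_n\le e^{-z}(1+y+y^2)+\beta y^{2r}.$$
Multiply by $L\in[1/2,3/2]$ and use $|L-1||y|\le\eta^{1/2}(L-1)^2+\eta^{-1/2}y^2$. This gives (12) with the error $\xi_2=\eta^{1/2}(L-1)^2$ and the polynomial
$$\Pi_n(Y_n)=-\tfrac12(1-e^{-z})+e^{-z}y+(2+\eta^{-1/2})y^2+2\beta y^{2r}.$$
Its degree is $2r\le k$, and again $\mathbb E\xi_2=O(\gamma\eta^{1/2})$.

We have $\mathbb Ey=0$, and (13) gives $\mathbb Ey^2=O(\eta z)$ and $\mathbb Ey^{2r}=O((\eta z)^r)$. So for large $\Lambda$,
$$\mathbb E\Pi_n(Y_n)\le-\frac z{2(1+z)}+z\Lambda^{-\epsilon/3+o(1)}\le0.$$

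**Outside the good event.** In every case above, $-\Pi_n(Y_n)\le1+\eta\max_{i\le n_1}|Y_i|$. Thus (12) holds on $\mathcal G^c$ with the error
$$\xi_3=\mathbb I\{\mathcal G^c\}\Big(LB^*+1+\eta\max_{i\le n_1}|Y_i|\Big).$$
By (13), every fixed moment of the bracket is bounded. Hölder's inequality with a large exponent gives $\mathbb E\xi_3=O(e^{-(1+\epsilon/4)\Lambda})=o(\gamma)$.

Taking $\xi=\xi_1+\xi_2+\xi_3$ completes the proof. ∎

### A.3 Proof of Theorem 6

(i) Fix a triple $j=(\lambda,b,\eta)$ with $b\le m$. Since the problem has order at least one,
$$D_j:=\mathbb E\log(W_j/Z_j)=(b+\eta\bar c)\big(\lambda(\tau-\mu)-\psi(\lambda)\big)-\log Z_j. \tag{15}$$
Suppose that $D_j>0$, and let $S_n$ be the sum of $\log(W_j/Z_j)$ over the first $n$ accepted rounds. This is a random walk whose steps have all moments, because $C$ is bounded.

An $(n+1)$-th acceptance by time $T$ requires
$$S_n<x_T:=\log\big(j(j+1)(T+2)\log^2(T+2)\big).$$
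For any fixed $\delta>0$ and $n\ge(1+\delta)x_T/D_j$, a fourth-moment bound shows that this has probability $O(n^{-2})$. Summing over $n$ gives $\mathbb EM(T)\le(1+\delta)x_T/D_j+O(1)$ as $T\to\infty$. Hence
$$\limsup_{T\to\infty}\frac{\mathbb EN(T)}{\log T}\le\frac{\bar c}{D_j}. \tag{16}$$

It remains to choose $j$.

(a) Take $b=m$ and $\eta=0$, so that $Z_j\le1$. Let $\lambda\to\lambda_\mu$ and use (2).

(b) Take $b=0$. Ville's inequality gives $Z_j\le\mathbb E_{\nu_\tau}\sup_ne^{\eta\ell_n}\le1/(1-\eta)$. Let $\lambda\to\lambda_\mu$ and $\eta\to1-1/(\bar cd)$.

(c) Take $b=m$, and rational $\lambda,\eta$ as in Lemma 7 with a small parameter $\epsilon'$. Then
$$D_j\ge(1-o(1))(m+\eta\bar c)d\ge\frac{1-o(1)}{1+2\epsilon'}\,c_k^*d.$$
Choosing $2\epsilon'<\epsilon$ gives the claim.

(ii) Let $\mu>\tau$. Apply the quantile transform with fresh randomness to each reward, and then the quantile function of $\nu_\tau$. This gives i.i.d. variables $\tilde X_i\le X_i$ with law $\nu_\tau$, and $(C,\tilde X_1,\tilde X_2,\dots)$ is again of order $k$.

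Each score is nonincreasing in the rewards, so $\mathbb EW_j\le Z_j$. Hence $u(t)$ is a nonnegative supermartingale starting at $1$. By Markov's inequality,
$$T-\mathbb EM(T)\le\sum_{t\ge1}\frac1{(t+2)\log^2(t+2)}\le\frac1{\log2}<2.\qquad∎$$

### A.4 Proof of Theorem 8

In this proof, asymptotic notation refers to $T\to\infty$.

(i) Put $j=\lceil1.14\log T\rceil$. Consider the event that the first $j$ rounds of the i.i.d. sequence show only zeros and contain at least $3j/2$ clients. In each round, $C$ is uniform on $\{1,2\}$ and independent of $X_1$, and any second observation equals $X_1$. So this event has probability at least $2^{-j-1}$.

On this event, after $j$ acceptances the learner has seen $N\in[3j/2,2j]$ zeros. Therefore
$$Nd(0,\tau)=N\log(1/0.55)\ge1.02\log T.$$
For large $T$, kl-UCB-4P then refuses until time $T$.

Under a $\mathrm{Beta}(a,b)$ prior, the posterior probability of $\{\mu\ge\tau\}$ is $O(N^a(1-\tau)^N)=O(T^{-1.01})$. So Bayes-UCB-4P also refuses until time $T$, and TS-4P does so with probability $1-O(T^{-0.01})$.

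In all three cases, for large $T$,
$$R_T\ge0.05\cdot\tfrac32\cdot2^{-j-2}(T-j).$$
This exceeds $T^{1/5}$ eventually, because $1.14\log2<4/5$.

(ii) We first bound the exploration of kl-UCB-4P on a non-profitable $P\in\mathcal M_\infty$ with $C\le c^+$. There the pooled observations are i.i.d.; let $\hat\mu_n$ be the mean of the first $n$.

Fix $x\in(\mu,\tau)$ and put $n_T=(\log T+c\log\log T)/d(x,\tau)$. An acceptance by time $T$ with $n>n_T$ observations requires $\hat\mu_n>x$. Each value of $n$ leads to at most one acceptance. By Chernoff's bound,
$$\mathbb E_PN(T)\le n_T+c^++c^+\sum_{n\ge1}\mathbb P(\hat\mu_n>x)=n_T+O(1).$$
Letting $x\downarrow\mu$ gives $\mathbb E_PM(T)\le(1+o(1))\log T/(\bar cd)$.

Since the sets $\mathcal M_k$ are nested, we may assume $k\ge2$. Take $m=1$, then $\bar c$ large, then $\mu$ close to $\tau$. Theorem 3 gives $P\in\mathcal M_\infty$ and a profitable $Q\in\mathcal M_k$ with $J(P,Q)\le\epsilon\bar cd/2$. Lemma 4 then yields
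$$T-\mathbb E_QM(T)\ge T^{1-\epsilon/2-o(1)}.\qquad∎$$

### A.5 Proof of Corollary 9

Lemma 4, applied to fully independent problems with $\mu'\downarrow\tau$, gives $\Gamma_k\ge1$. Parts (a) and (b) of Theorem 6 give $\Gamma_k\le\bar c/m$ and the limit as $\bar cd\to\infty$. Theorem 3 and part (c) give (i), and (ii) is a special case.

For the lower bound in (iii), apply (i) with $m=1$ and $\bar c=\log^2(1/d)$.

For the upper bound, fix $\epsilon>0$ and take $\Lambda_0$ from Theorem 6. Enlarge it so that $\eta_k$ is decreasing and less than $1$ on $[\Lambda_0,\infty)$. There are three ranges.

- If $\Lambda\ge\Lambda_0$, then $c_k^*\ge\eta_k\bar c$ and $\Lambda\le\log(1/d)$. So $\Gamma_k\le(1+\epsilon)/\eta_k(\log(1/d))$.
- If $\bar cd\ge2$, part (b) gives $\Gamma_k\le7$.
- Otherwise, choose $\mu_0\in[\mu,\tau)$ with $\bar c\,d(\mu_0,\tau)=e^{-\Lambda_0}$, and use the triple chosen for $\mu_0$ in part (c). The drift (15) is decreasing in $\mu$, so $D_j\ge\eta_k(\Lambda_0)e^{-\Lambda_0}/(1+\epsilon)$. By (16), $\Gamma_k\le2/D_j$, which is bounded by a constant.

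As $d\to0$, the bound for the first range dominates. Since $\epsilon$ is arbitrary, (iii) follows. ∎
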